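# The Generalized Jacobians of Generalized Monotone Maps

Claude

*Autonomous unpublished manuscript*

We determine which pairs $(F(x),\partial F(x))$, where $\partial F$ is Clarke's generalized Jacobian, occur for locally Lipschitz quasimonotone, pseudomonotone, strictly pseudomonotone and strongly pseudomonotone maps on an open convex subset of $R^n$. The answer is the same for the first three classes. At a zero, the sets which occur for them are the compact convex sets that contain a positive semidefinite matrix and whose extreme points are each positive semidefinite on some hyperplane. The proof uses a sharp mean value inequality. We also show that the necessary condition away from the zeros implies pseudomonotonicity, provided that every subgradient $A$ at every zero satisfies $\ker A=\ker A^T$ and is not of the form $-aa^T$, $a\in R^n$. For gradient maps, and for $n\le 2$, no further matrix can be allowed.

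*Keywords:* Quasimonotone map, pseudomonotone map, generalized Jacobian, generalized Hessian, range-symmetric matrix.

*2020 Mathematics Subject Classification:* 47H05, 49J52, 26B25.

## 1. Introduction

Quasimonotone and pseudomonotone maps extend the gradients of quasiconvex and pseudoconvex functions [10]. Karamardian, Schaible and Crouzeix [11] and Crouzeix and Ferland [5] characterized them in the differentiable case. The central condition is that $DF(x)$ be positive semidefinite on $F(x)^\perp$.

Luc and Schaible [13] carried these criteria over to locally Lipschitz maps, using

$$D_+F(x;u)=\max_{A\in\partial F(x)}\langle u,Au\rangle,\qquad D_-F(x;u)=\min_{A\in\partial F(x)}\langle u,Au\rangle .$$

For $u\perp F(x)$ the inequality $D_+F(x;u)\ge0$ is necessary for quasimonotonicity. The inequality $D_-F(x;u)\ge 0$, together with a condition on the values of $F$ near its zeros, is sufficient but not necessary. Later criteria use approximate Jacobians [8] or, for gradient maps, second order subdifferentials [12].

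The gap between $D_+$ and $D_-$ suggests a question which, to our knowledge, has not been raised. *Exactly which sets of matrices are generalized Jacobians of generalized monotone maps?* An answer gives the strongest necessary condition that can be stated in terms of $F(x)$ and $\partial F(x)$.

Let $v\in R^n$ and let $K$ be a nonempty compact convex set of $n\times n$ matrices. We call $(v,K)$ *admissible* in the following two cases:

- $v\ne0$, and every matrix in $K$ is positive semidefinite on $v^\perp$;
- $v=0$, the set $K$ contains a positive semidefinite matrix, and every extreme point of $K$ is positive semidefinite on some hyperplane through the origin.

Theorem 5.1 states that the pairs $(F(x),\partial F(x))$ of locally Lipschitz quasimonotone maps are exactly the admissible ones. The same holds for pseudomonotone and strictly pseudomonotone maps. The main difficulty is to find, at a zero, a single subgradient which works for all directions $u$.

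We also ask which subgradients at the zeros make the condition away from the zeros sufficient. Corollary 4.4 of [13] requires them to be positive definite. Theorem 4.4 below requires only that they satisfy $\ker A=\ker A^T$ and not be of the form $-aa^T$. This covers all nonzero positive semidefinite matrices, all symmetric matrices of rank at least two and, for $n\ge2$, all nonsingular matrices.

The closest earlier work is the following. Bartl and Fabian [1] showed that every nonempty compact convex set of matrices is the generalized Jacobian of some Lipschitz map; see also [2]. Our constructions are versions of this result under a monotonicity constraint. For a Lipschitz gradient at a local minimizer, a positive semidefinite subgradient is supplied by Jensen's lemma [7]. Here there is neither a potential nor a minimizer, and we adapt instead Minty's idea [14] of adding the identity to a monotone map. For continuously differentiable maps, criteria with a regularity assumption on the Jacobian at the zeros are due to John [9]; see also Brighi [3].

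Section 2 contains the basic construction and settles the monotone case. Necessary conditions for quasimonotonicity are proved in Section 3, and the sufficient condition for pseudomonotonicity in Section 4. Section 5 completes the classification.

In what follows $S\subseteq R^n$ is nonempty, open and convex, and $F:S\to R^n$ is locally Lipschitz. The set $\partial F(x)$ is the convex hull of all limits of Jacobians $DF(x_i)$ with $x_i\to x$, and its elements are called subgradients. It is compact and upper semicontinuous in $x$ [4]. If $F=\nabla f$, it is the generalized Hessian $\partial^2f(x)$ and consists of symmetric matrices. Standard facts on Lipschitz maps can be found in [6].

We use the definitions of [13]. The map $F$ is

- *quasimonotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$;
- *pseudomonotone* if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle>0$;
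- *strictly pseudomonotone* if $x\neq y$ and $\langle F(x),y-x\rangle\ge0$ imply $\langle F(y),y-x\rangle>0$;
- *strongly pseudomonotone* if for each $x$ and each unit vector $u\perp F(x)$ there are $\varepsilon,\beta>0$ with $\langle F(x+tu),u\rangle\ge\beta t$ for $t\in[0,\varepsilon]$.

Each property implies the preceding one. Semidefiniteness always refers to the form $\langle u,Au\rangle$ and does not presuppose symmetry. If $A$ is positive semidefinite on $v^\perp$, $v\neq0$, then comparing a unit vector $u$ with its projection on $v^\perp$ gives

$$\langle u,Au\rangle\ge-2\|A\|\,|\langle v,u\rangle|/|v| . \tag{1.1}$$

A *blow-up* of $F$ at $x$ is a locally uniform limit $G$ of maps $y\mapsto (F(x+t_ky)-F(x))/t_k$ with $t_k\downarrow0$. Blow-ups exist by the Arzelà–Ascoli theorem and are Lipschitz on $R^n$. The Jacobians converge weakly, which yields the following fact.

**(B)** If $K$ is compact and convex and $\operatorname{dist}(DF(y),K)\to0$ as $y\to x$ outside a null set, then $DG\in K$ almost everywhere. This applies in particular to $K=\partial F(x)$.

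## 2. Monotone Maps

A logarithmic cutoff allows us to change the Jacobian at a point while keeping all nearby Jacobians close to a segment.

**Lemma 2.1.** *For every matrix $E$ and every $\varepsilon>0$ there is a $C^\infty$ map $\Psi$, supported in the open ball $B(0,\varepsilon)$, such that*

$$D\Psi(0)=E,\qquad |\Psi|\le\varepsilon,\qquad \operatorname{dist}(D\Psi,[0,E])\le\varepsilon .$$

*If $E$ is symmetric, $\Psi$ is a gradient.*

**Proof.** Take a smooth $\theta:R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $\rho>0$ and $0<\eta<1$ put $\chi(y)=\theta(\eta\log(|y|/\rho))$, with $\chi(0)=1$. This function equals $1$ near the origin and is supported in $B(0,\rho)$. Moreover $|y||\nabla\chi|+|y|^2\|D^2\chi\|\le c\eta$, with $c$ independent of $\rho$ and $\eta$. Define

$$\Psi(y)=\chi(y)Ey+\tfrac12\langle y,Ey\rangle\nabla\chi(y).$$

Then $D\Psi=\chi E+O(\eta)$ and $\Psi=O(\rho)$ uniformly, so it suffices to take $\eta$ and $\rho$ small. For symmetric $E$, the map $\Psi$ is the gradient of $\frac12\chi(y)\langle y,Ey\rangle$. □

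Given a nonempty compact convex set $K$, fix a sequence $(A_j)$ of extreme points of $K$ which has every extreme point as a cluster point. For $v\in R^n$, $B\in K$ and $\lambda>0$ let

$$F_0(y)=v+By+\lambda|y|y . \tag{2.1}$$

This map is $C^1$, $DF_0(0)=B$, and $DF_0(y)-B-\lambda|y|I$ is positive semidefinite.

Let $y_j\to0$ be distinct nonzero points, and let $0<\varepsilon_j\le|y_j|/2$ be such that the balls $B(y_j,\varepsilon_j)$ are disjoint. With $\Psi_j$ given by Lemma 2.1 for $A_j-B$ and $\varepsilon_j$, put

$$F(y)=F_0(y)+\sum_j\Psi_j(y-y_j). \tag{2.2}$$

**Lemma 2.2.** *The map (2.2) is locally Lipschitz on $R^n$ and $C^\infty$ outside the origin. It satisfies $F(0)=v$ and $\partial F(0)=K$. It is a gradient if $K$ consists of symmetric matrices.*

**Proof.** The series converges uniformly and is locally finite outside the origin. There $DF$ is bounded on bounded sets, so $F$ is locally Lipschitz. Since $[B,A_j]\subseteq K$, we have $\operatorname{dist}(DF(y),K)\to0$ as $y\to0$, $y\ne0$. If $DF(0)$ exists, it belongs to $K$ by (B). Thus $\partial F(0)\subseteq K$.

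Conversely $DF(y_j)-A_j\to0$. Hence $\partial F(0)$ contains all extreme points of $K$, and so contains $K$. The last assertion holds because a locally uniform limit of continuous gradients is a gradient. □

**Proposition 2.3.** *A pair $(v,K)$, with $K$ nonempty, compact and convex, equals $(F(x),\partial F(x))$ for some monotone $F$ if and only if all matrices in $K$ are positive semidefinite. In that case $F$ can be taken strictly monotone.*

**Proof.** Necessity is Proposition 2.1 of [13]. For the converse assume $x=0$ and take (2.2) with $\lambda=1$. On $B(y_j,\varepsilon_j)$ one has $\langle u,DF(y)u\rangle\ge|y|-\varepsilon_j>0$ for $|u|=1$. At all other points $y\neq0$ this form is at least $|y|$. Integration along segments gives strict monotonicity. □

## 3. Quasimonotone Maps

We first record the elementary part of admissibility. It involves the following condition.

**(N)** If $F(x)\ne0$ and $\langle F(x),u\rangle=0$, then $D_-F(x;u)\ge0$.

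**Proposition 3.1.** *Let $F$ be quasimonotone. Then*

(i) *$DF(x)$ is positive semidefinite on $F(x)^\perp$ whenever it exists;*

(ii) *condition (N) holds;*

(iii) *for every $x\in S$, each extreme point of $\partial F(x)$ is positive semidefinite on some hyperplane.*

**Proof.** If $u\perp F(x)$ and $\langle u,DF(x)u\rangle<0$, then $\langle F(x-tu),u\rangle>0>\langle F(x+tu),u\rangle$ for small $t>0$. This contradicts quasimonotonicity and proves (i).

Let $A=\lim DF(x_i)$ with $x_i\to x$. Put $w_i=F(x_i)/|F(x_i)|$, or let $w_i$ be any unit vector if $F(x_i)=0$. Along a subsequence $w_i\to w$. Projecting a vector of $w^\perp$ onto $w_i^\perp$ and passing to the limit in (i), we see that $A$ is positive semidefinite on $w^\perp$. Every extreme point of $\partial F(x)$ is such a limit, which gives (iii). If $F(x)\neq0$, then $w^\perp=F(x)^\perp$, and (ii) follows by taking convex combinations. □

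Thus, for a quasimonotone map, the inequality for $D_-$ in [13] can fail only at zeros. The next lemma is the key to what happens there.

**Lemma 3.2.** *Let $F$ be quasimonotone and let the closure of $\Omega=B(x,r)$ lie in $S$. If $\operatorname{div}F\le-\delta<0$ almost everywhere in $\Omega$, then $|F(x)|\ge\delta r$.*

**Proof.** Put $g=|F|$ and $U=\{y\in\Omega:g(y)>0\}$. The Jacobian of a Lipschitz map vanishes almost everywhere on its zero set, so $\Omega\setminus U$ is null. On $U$ the field $\nu=F/g$ is locally Lipschitz. By Proposition 3.1(i), the trace of $DF$ on $\nu^\perp$ is nonnegative. Hence, almost everywhere in $U$,

$$\langle\nabla g,\nu\rangle=\langle\nu,DF\,\nu\rangle\le\operatorname{div}F\le-\delta . \tag{3.1}$$

For $t>0$ the map $T_t(y)=y+t\nu(y)$ is injective on $U$. Indeed, if $z-y=t(\nu(y)-\nu(z))\neq0$, then

$$\langle\nu(y),z-y\rangle=t\bigl(1-\langle\nu(y),\nu(z)\rangle\bigr)=-\langle\nu(z),z-y\rangle>0,$$

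contrary to quasimonotonicity.

Where $F$ is differentiable, $D\nu=g^{-1}(I-\nu\nu^T)DF$. In an orthonormal basis ending with $\nu$, this matrix has last row zero and a positive semidefinite upper left block of order $n-1$. Its eigenvalues therefore have nonnegative real parts, and $\det DT_t\ge1$.

Let $\psi\ge0$ be a Lipschitz function on $R^n$ vanishing outside $\Omega$. The area formula gives

$$\int_U\psi(y+t\nu(y))\,dy\le\int_{T_t(U)}\psi\le\int_U\psi .$$

Subtract the right-hand side, divide by $t$ and let $t\downarrow0$. By dominated convergence,

$$\int_U\langle\nabla\psi,\nu\rangle\le0 . \tag{3.2}$$

Now fix $0<\delta'<\delta$ and choose $\psi(y)=\max\{0,\ \delta'(r-|y-x|)-g(y)\}$ on $\Omega$. By (3.1), $\langle\nabla\psi,\nu\rangle\ge\delta-\delta'$ almost everywhere on $\{\psi>0\}$, while $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$. By (3.2) the open set $\{\psi>0\}$ is null, hence empty. Thus $g(x)\ge\delta'r$, and we let $\delta'\uparrow\delta$. □

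Denote by $m(A)$ the sum of the absolute values of the negative eigenvalues of $(A+A^T)/2$. We obtain a mean value inequality.

**Proposition 3.3.** *Let $F$ be quasimonotone and let the closure of $B(x,r)$ lie in $S$. Then the set $K_r=\operatorname{conv}\bigcup_{|y-x|\le r}\partial F(y)$ contains a matrix $A$ with*

$$m(A)\le |F(x)|/r .$$

**Proof.** The set $K_r$ is compact. Let $\mathcal M$ be the set of symmetric matrices with eigenvalues in $[0,1]$, so that $\min_{M\in\mathcal M}\operatorname{tr}(MA)=-m(A)$.

For invertible $M\in\mathcal M$ put $T=M^{1/2}$ and $\tilde F(y)=TF(x+Ty)$. This map is quasimonotone on a convex neighborhood of the closed ball of radius $r$ about $0$. It satisfies $|\tilde F(0)|\le|F(x)|$ and $\operatorname{div}\tilde F(y)=\operatorname{tr}(M\,DF(x+Ty))$. Lemma 3.2 yields

$$\max_{A\in K_r}\operatorname{tr}(MA)\ge-|F(x)|/r .$$

By continuity this holds for all $M\in\mathcal M$. The minimax theorem now gives a single $A\in K_r$ with $\operatorname{tr}(MA)\ge-|F(x)|/r$ for every $M\in\mathcal M$. □

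The constant is sharp. The map $F(y)=(1-y_1)e_1$ is quasimonotone on $\{y_1<1\}$, with $m(DF)=1=|F(0)|$, and every $r<1$ is allowed at $x=0$.

If $F(x)=0$, we let $r\downarrow0$ and use upper semicontinuity to obtain the following.

**Corollary 3.4.** *If $F$ is quasimonotone and $F(x)=0$, then $\partial F(x)$ contains a positive semidefinite matrix.*

This does not follow from the inequality for $D_+$, even together with Proposition 3.1(iii). Let $R_0,R_1,R_2$ be the reflections of the plane in the lines at angles $0,\pi/3,2\pi/3$, and let $K=\operatorname{conv}\{R_k-\frac14I\}$. Each vertex is positive on a line, and $\max_{A\in K}\langle u,Au\rangle\ge\frac14$ for every unit vector $u$. Yet all matrices in $K$ have trace $-\frac12$.

The convex hull in Clarke's definition is essential in Corollary 3.4. Consider $F(y)=e^{3|\theta|}y$ on $R^2$, where $\theta\in[-\pi,\pi]$ is the polar angle. This map is Lipschitz, and it is pseudomonotone as a positive multiple of the identity. Wherever $DF$ exists, its symmetric part has the eigenvalue $-\frac12e^{3|\theta|}\le-\frac12$.

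## 4. Pseudomonotone Maps

We turn to sufficiency. The first lemma is essentially Lemma 3.2 of [13]; we give a short proof.

**Lemma 4.1.** *Assume (N). If $F$ has no zero on $[x,y]$ and $\langle F(x),y-x\rangle>0$, then $\langle F(y),y-x\rangle>0$.*

**Proof.** Let $u=(y-x)/|y-x|$ and $\varphi(t)=\langle F(x+tu),u\rangle$ for $0\le t\le|y-x|$. By the chain rule [4], for almost every $t$ there is $A\in\partial F(x+tu)$ with $\varphi'(t)=\langle u,Au\rangle$. Since $|F|$ is bounded away from zero on the segment, (1.1) gives $\varphi'\ge-c|\varphi|$ for a constant $c$. Hence $e^{ct}\varphi(t)$ is nondecreasing as long as $\varphi>0$, and $\varphi$ cannot reach zero. □

The next two lemmas will be applied to blow-ups. In both, $K$ is a compact convex set of matrices and $G:R^n\to R^n$ is a Lipschitz map with $G(0)=0$ and $DG\in K$ almost everywhere.

**Lemma 4.2.** *Let $|e|=1$ and suppose that $G$ agrees on $e^\perp$ with a linear map $L$. For each $\sigma=\pm1$ there is $A_\sigma\in K$ such that $A_\sigma=L$ on $e^\perp$ and*

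$$\sigma A_\sigma e\in\overline{\operatorname{conv}}\,\{G(y+\sigma e)-G(y):y\in e^\perp\}.$$

**Proof.** Let $Q$ be a cube of side $\ell$ in $e^\perp$, and let $A^\ell\in K$ be the mean of $DG$ over $\{y+s\sigma e:y\in Q,\ 0<s<1\}$. Then $\sigma A^\ell e$ is the mean of $G(y+\sigma e)-G(y)$ over $Q$.

The difference $G(y+s\sigma e)-Ly$ is bounded for $y\in e^\perp$ and $0<s<1$. Integrating along an edge direction $u$ of $Q$, we get $A^\ell u=Lu+O(1/\ell)$. Any cluster point of $A^\ell$ as $\ell\to\infty$ has the required properties. □

A matrix $A$ is *range-symmetric* if $\ker A=\ker A^T$. Symmetric and nonsingular matrices have this property. So do positive semidefinite ones, since for them $Au=0$ implies $(A+A^T)u=0$. A nonzero matrix $ab^T$ is range-symmetric exactly when $a$ and $b$ are parallel.

For a cone $C$ we write $C^\circ=\{w:\langle w,c\rangle\le0\text{ for all }c\in C\}$.

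**Lemma 4.3.** *Let all matrices in $K$ be range-symmetric. Let $H$ be either $R^n$ or an open half-space with $0$ on its boundary, and let $C\subseteq H$ be a nonempty open convex cone. Suppose that*

$$G(y)\in C^\circ\ \text{ for }y\in H,\qquad \langle G(y),y\rangle\ge0\ \text{ for }y\in H\setminus C . \tag{4.1}$$

*Then $-aa^T\in K$ for some $a\in R^n$. If $H=R^n$, then $0\in K$.*

**Proof.** If $C=H=R^n$, then $G=0$ and $0\in K$.

Next let $C=H=\{y:\langle e,y\rangle<0\}$ with $|e|=1$. On $H$ we have $G=ge$ with $g\ge0$, and $DG=e\nabla g^T$. By range symmetry $\nabla g$ is almost everywhere a multiple of $e$. So $g(y)=\gamma(\langle e,y\rangle)$ for a Lipschitz function $\gamma$ on $(-\infty,0]$. Since $\gamma(-1)\ge0=\gamma(0)$, we have $\gamma'\le0$ on a set of positive measure. As $DG=\gamma'ee^T$, the assertion follows.

It remains to show that $0\in K$ if $C\ne H$. In this case $\Sigma=H\cap\partial C$ is a nonempty cone, relatively open in $\partial C$. By (4.1),

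$$\langle G(y),p\rangle\le0=\langle G(p),p\rangle\qquad\text{for }y\in H,\ p\in\Sigma . \tag{4.2}$$

Call $p\in\Sigma$ *regular* if $C$ has a unique outer unit normal $e$ at $p$ and there is a linear map $L$ on $e^\perp$ with $G(p+sy)=G(p)+sLy+o(s)$ for $y\in e^\perp$. Locally $\Sigma$ is a Lipschitz graph. Rademacher's theorem, applied to its parametrization and to the composition of the latter with $G$, shows that almost every point of $\Sigma$ is regular, with respect to $(n-1)$-dimensional measure. Since $C$ is an open cone, at a regular point we have $p\in e^\perp$ and $\langle e,c\rangle<0$ for $c\in C$.

We claim that $G=0$ on $\Sigma$. For $n=1$ this is clear, as $\Sigma=\{0\}$. Let $n\ge2$, let $p$ be regular, and let $\tilde G$ be a blow-up of $G$ at $p$. Then $\tilde G=L$ on $e^\perp$, and $D\tilde G\in K$ almost everywhere by (B). By (4.2), $\langle\tilde G(y),p\rangle\le0$ for all $y\in R^n$. By linearity, $\langle Ly,p\rangle=0$ for $y\in e^\perp$.

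The matrices given by Lemma 4.2 for $\tilde G$ therefore satisfy

$$\langle A_{1}e,p\rangle\le0\le\langle A_{-1}e,p\rangle .$$

Some convex combination $A\in K$ of the two has $\langle Ae,p\rangle=0$. Since $A=L$ on $e^\perp$, it follows that $A^Tp=0$. Range symmetry gives $Lp=Ap=0$.

Thus the radial derivative of $G$ vanishes at almost every point of $\Sigma$. Using polar coordinates on $\Sigma$, we see that $G$ is constant on almost every ray of $\Sigma$. The constant is $G(0)=0$, and the claim follows by continuity.

Take again a regular point $p$ and a blow-up $\tilde G$ at $p$. By the claim, $G(p)=0$ and $L=0$. By (4.1), $\tilde G$ takes its values in $C^\circ$. Lemma 4.2 now gives matrices $\sigma w_\sigma e^T\in K$ with $w_\sigma\in C^\circ$, for $\sigma=\pm1$. By range symmetry $w_\sigma=\lambda_\sigma e$, and $\lambda_\sigma\ge0$ because $\langle e,c\rangle<0$ on $C$. Hence $K$ contains $\lambda_1ee^T$ and $-\lambda_{-1}ee^T$, and therefore contains $0$. □

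**Theorem 4.4.** *The map $F$ is pseudomonotone on $S$ if it satisfies (N) and if, at every zero $z$ of $F$, each $A\in\partial F(z)$ satisfies*

(i) $\ker A=\ker A^T$;

(ii) *$A\ne-aa^T$ for all $a\in R^n$, including $a=0$.*

**Proof.** Suppose that $F$ is not pseudomonotone. By Lemma 4.1 there are a point $x$ and a zero $z_0$ with $\langle F(x),z_0-x\rangle>0$. Consider the open ellipsoid

$$E=\{x+s(z_0-x)+w:\ w\perp F(x),\ (s-\kappa)^2+|w|^2/\eta^2<\kappa^2\}.$$

For $\kappa$ slightly larger than $1/2$ and small $\eta>0$, it contains $z_0$ and its closure lies in $S$. Moreover $x\in\partial E$, and $\langle F(x),y-x\rangle>0$ for every other point $y$ of the closure.

Let $\tau\in(0,1]$ be the least number for which the closure of $D=x+\tau(E-x)$ contains a zero $z$ of $F$. Then $F$ has no zero in $D$, and $\langle F(x),z-x\rangle>0$. After a translation we may assume $z=0$. The set $H=\bigcup_{t>0}tD$ is an open half-space. The set

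$$C_0=\{y\in D:\langle F(y),y\rangle<0\}$$

is open, and it contains the points of $D$ close to $x$. Let $C\subseteq H$ be the open convex cone of positive combinations of points of $C_0$.

Let $G(y)=\lim F(t_ky)/t_k$ be a blow-up of $F$ at $0$. We verify (4.1). Fix $y\in H$, so that $t_ky\in D$ for large $k$. If $c\in C_0$, then $\langle F(c),t_ky-c\rangle>0$ for large $k$. Lemma 4.1, applied in $D$, gives

$$\langle F(t_ky),t_ky-c\rangle\ge0 . \tag{4.3}$$

Dividing by $t_k$ and passing to the limit, we get $\langle G(y),c\rangle\le0$. Hence $G(y)\in C^\circ$. If in addition $y\notin C$, then $t_ky\in D\setminus C_0$, so $\langle F(t_ky),y\rangle\ge0$ and $\langle G(y),y\rangle\ge0$.

By (B) and (i), Lemma 4.3 applies with $K=\partial F(0)$. Its conclusion contradicts (ii). □

Together with Proposition 3.1(ii) this gives an exact criterion for a large class of maps.

**Corollary 4.5.** *Suppose that all subgradients at the zeros of $F$ are range-symmetric and have rank at least two. Then quasimonotonicity, pseudomonotonicity and (N) are equivalent.*

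The same argument applies to an individual zero of a quasimonotone map.

**Proposition 4.6.** *Let $F$ be quasimonotone and $F(z)=0$. If all matrices in $\partial F(z)$ are nonzero and range-symmetric, then $\langle F(y),y-z\rangle\ge0$ for all $y\in S$. In particular, if $f$ is quasiconvex on $S$ with locally Lipschitz gradient, every critical point $z$ with $0\notin\partial^2f(z)$ is a global minimizer.*

**Proof.** Assume $z=0$, and take $D=S$ and $H=R^n$ in the preceding proof. Inequality (4.3) now follows from quasimonotonicity. If $C_0$ were nonempty, Lemma 4.3 would give $0\in\partial F(0)$. This proves the first assertion. For $F=\nabla f$ it says that $f$ is nondecreasing on segments starting at $z$. □

We now examine the sharpness of Theorem 4.4. Let $A$ be a matrix of rank one excluded by (i) or (ii). It is not positive semidefinite, so $F(y)=Ay$ is not quasimonotone. Nevertheless $F$ satisfies (N), and $A$ is its only subgradient. For $A=0$, the gradient map $F(y)=-y_1^3e_1$ satisfies (N), has $\partial F=\{0\}$ at its zeros and is not quasimonotone. These examples account for all excluded matrices when $n\le2$, and for all excluded symmetric matrices in any dimension. Hence *for $n\le2$, and for gradient maps in every dimension, the theorem becomes false if any further matrix is allowed.*

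For general maps with $n\ge3$ we do not claim such optimality. However, (i) cannot be restricted to matrices of rank one. With $\rho=(y_1^2+y_2^2)^{1/2}$, the map $F(y)=(y_1,y_2,\rho)$ on $R^3$ is quasimonotone, being a nonnegative multiple of a subgradient of the convex function $\rho+y_3$. All matrices in $\partial F$ have rank two. It is not pseudomonotone, since $F(0)=0$ and $\langle F(y),y\rangle=\rho(\rho+y_3)$ takes negative values.

## 5. Strictly and Strongly Pseudomonotone Maps

We can now show that the necessary conditions of Section 3 are complete.

**Theorem 5.1.** *Let $x\in S$ and $v\in R^n$, and let $K$ be a nonempty compact convex set of $n\times n$ matrices. The following are equivalent:*

(i) *$(v,K)$ is admissible;*

(ii) *$(v,K)=(F(x),\partial F(x))$ for some locally Lipschitz quasimonotone map $F$ on $S$;*

(iii) *the same holds with $F$ pseudomonotone;*

(iv) *the same holds with $F$ strictly pseudomonotone.*

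*In (iv) the map can be defined on all of $R^n$ and taken $C^\infty$ outside $x$. It can also be taken to be a gradient if $K$ consists of symmetric matrices.*

**Proof.** Clearly (iv) implies (iii) and (iii) implies (ii). Proposition 3.1 and Corollary 3.4 show that (ii) implies (i). Assume (i), and let $x=0$.

Let $\mathcal O$ be the set of pairs $(w,A)$ such that $A$ is positive definite on $w^\perp$, where $w=0$ is allowed. By compactness of the unit sphere, $\mathcal O$ is open. We shall choose $B$, $\lambda$ and $y_j$ in (2.1) and (2.2) so that $B$ is positive semidefinite on $v^\perp$ and

$$(F_0(y),DF_0(y))\in\mathcal O\quad\text{for } y\ne0, \tag{5.1}$$

$$(F_0(y_j),\,DF_0(y_j)+s(A_j-B))\in\mathcal O\quad\text{for all } j\text{ and } s\in[0,1]. \tag{5.2}$$

If $v=0$, take a positive semidefinite $B\in K$ and $\lambda=1$. Then (5.1) holds. Since $\langle F_0(y),y\rangle\ge|y|^3$, the map $F_0$ is onto by Brouwer's theorem, and $|F_0(y)|\ge|y|^2$. Choose a unit vector $w_j$ such that $A_j$ is positive semidefinite on $w_j^\perp$, and a point $y_j$ with $F_0(y_j)=w_j/j$. These points are distinct and nonzero, and they tend to $0$. The matrix $(1-s)B+sA_j$ is positive semidefinite on $w_j^\perp$, which gives (5.2).

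If $v\ne0$, put $\Lambda=\max_{A\in K}\|A\|$ and take any $B\in K$ and $\lambda>4\Lambda^2/|v|$. For $A\in K$, $y\neq0$ and a unit vector $u\perp F_0(y)$ we claim that

$$\langle u,Au\rangle+\lambda|y|>0 .$$

This is clear if $\lambda|y|>\Lambda$. Otherwise $|\langle v,u\rangle|\le|F_0(y)-v|\le2\Lambda|y|$, and (1.1) gives $\langle u,Au\rangle\ge-4\Lambda^2|y|/|v|>-\lambda|y|$. The claim yields (5.1), and also (5.2) for any distinct nonzero points $y_j\to0$.

In both cases the pairs in (5.2) form, for each $j$, a compact subset of $\mathcal O$. We can therefore take the $\varepsilon_j$ so small that the map (2.2) satisfies

$$(F(y),DF(y))\in\mathcal O\quad\text{and}\quad|F(y)-F_0(y)|\le\tfrac\lambda2|y|^2\qquad\text{for all }y\ne0 .$$

By Lemma 2.2 it remains to prove strict pseudomonotonicity. Let $|u|=1$ and $\varphi(t)=\langle F(y+tu),u\rangle$, and suppose that $\varphi(t_0)=0$. If $y+t_0u\ne0$, then $\varphi'(t_0)>0$. If $y+t_0u=0$, then $u\perp v$, and

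$$s\,\varphi(t_0+s)\ge s^2\langle u,Bu\rangle+\tfrac\lambda2|s|^3>0\qquad\text{for }s\neq0 . \tag{5.3}$$

So $\varphi$ is negative just before each of its zeros and positive just after it. Consequently $\varphi(0)\ge0$ implies $\varphi(t)>0$ for all $t>0$. □

Strong pseudomonotonicity imposes exactly one more condition.

**Proposition 5.2.** *In the setting of Theorem 5.1, $(v,K)=(F(x),\partial F(x))$ for some locally Lipschitz strongly pseudomonotone $F$ if and only if $(v,K)$ is admissible and some matrix in $K$ is positive definite on $v^\perp$.*

**Proof.** For sufficiency, take that matrix as $B$ in the preceding proof. The required linear growth of $\varphi$ follows from $\varphi'(t_0)>0$ away from the origin, and from (5.3) at the origin.

Conversely, let $F$ be strongly pseudomonotone. The pair is admissible by Theorem 5.1. Suppose first that $v\ne0$. By Proposition 5.2 of [13], $D_+F(x;u)>0$ for every unit vector $u\perp v$. By compactness there are finitely many matrices in $K$ such that, for each such $u$, one of them has $\langle u,Au\rangle>0$. All of them are positive semidefinite on $v^\perp$, so their average is positive definite there.

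Now let $v=0$. For small $t>0$ the functions $u\mapsto\langle F(x+tu),u\rangle/t$ are uniformly Lipschitz on the unit sphere. By compactness there is $\beta>0$ with $\langle F(x+h),h\rangle\ge\beta|h|^2$ for all small $h$.

Take an invertible $M\in\mathcal M$ and $T=M^{1/2}$ as in Proposition 3.3. The map $\tilde F(y)=TF(x+Ty)-\beta My$ satisfies $\langle\tilde F(y),y\rangle\ge0$ near $0$. By the divergence theorem, $\operatorname{div}\tilde F$ has nonnegative mean on small balls centered at $0$. Shrinking the balls, we obtain

$$\max_{A\in K}\operatorname{tr}\bigl(M(A-\beta I)\bigr)\ge0 .$$

By continuity this holds for all $M\in\mathcal M$. The minimax theorem gives $A\in K$ such that $A-\beta I$ is positive semidefinite. □

For example, $\operatorname{conv}\{I,\,-e_1e_1^T,\,-e_2e_2^T\}$ is the generalized Jacobian at a zero of a strongly pseudomonotone gradient map on $R^2$, although it contains the negative definite matrix $-\frac12I$. This also shows that condition (ii) of Theorem 4.4 is not necessary for pseudomonotonicity.
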